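# Measurement Noise Buys One Logarithm in Differentially Private Detection of Weak Bad Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ravi, Scaglione, Peisert and Pradhan proposed counting the noise of a grid's meters toward the differential privacy (DP) of a bad data statistic. We determine how much this can help. We consider $m$ linear measurements of $n$ states in Gaussian noise, and weak attacks with i.i.d. symmetric entries. Privacy must hold at every attack vector, with $1/m\ll\epsilon\ll1/\sqrt m$ and $\delta=o(\epsilon)$. Under conventional DP, detection needs attack energy of order $1/\epsilon$. With the noise counted, energy of order $1/(\epsilon L)$, where $L=\log(1/(\epsilon\sqrt m))$, is necessary for every system matrix. It is also sufficient when $n\le m^{\nu}$ for some fixed $\nu<1$ and the matrix and state are polynomially bounded. If in addition $n=m^{o(1)}$ or $\epsilon=m^{-1/2-o(1)}$, our bounds determine the optimal limiting receiver operating characteristic exactly. Its constant solves an extremal problem for entire functions, and moves continuously from $8/\pi$ to $2$ across the range of budgets.

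## I. Introduction

Grid operators screen their measurements for bad data by computing the weighted sum of squared residuals (WSSR) of a state estimate. An outside analyst who receives this statistic can help to detect attacks, but may also learn about the network. Differential privacy [2] limits such disclosure.

### A. Motivation: Noise That Is Already There

Conventional DP treats the readings as fixed and supplies all of the randomness itself. Ravi et al. [1] observed that the secret is the configuration behind the readings, which the meters have already perturbed. They therefore ask that neighboring configurations give similar outputs *after averaging over the measurement noise*. We call this ensemble DP. Their mechanism adds chi-square noise to the WSSR.

Their analysis leaves open whether the weaker definition allows anything to be detected that conventional DP does not, and how large the advantage can be. A weak attack spread over many meters needs energy of order $\sqrt m$ to be visible at all, and of order $1/\epsilon$ to be visible under conventional DP. Privacy is therefore the bottleneck when $\epsilon\ll1/\sqrt m$. Budgets this small arise when a total budget is divided among frequent releases.

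### B. Literature Review

*1) Privacy from inherent randomness:* Ensemble DP belongs with noiseless, Pufferfish and profile-based privacy [5]–[7]. In power systems, private state estimation was studied in [3], and [4] recently used the randomness of synthetic loads to protect admittances. The guarantees in [1] and [4] concern particular mechanisms and do not bound what other mechanisms can do.

*2) Private hypothesis testing:* For conventional DP, there are coupling lower bounds [8], optimal or nearly optimal tests of simple hypotheses [9], [10], and minimax detection rates in regression [11]. Our mechanism beats the coupling bound by an unbounded factor, so ensemble DP needs a different lower bound. The Laplace trade-off curve that we obtain also appears in [12], as a limit of group privacy.

*3) Related techniques:* Cosine statistics at frequency of order $\sqrt{\log m}$ are used to estimate the proportion of nonzero normal means [13]. The flattening of periodic functions by Gaussian noise underlies the smoothing parameter of [14]. Extremal problems for analytic functions give statistical lower bounds in [15]. We also use the partition function of the exponential mechanism [16] and the leave-one-out, or cavity, method [17].

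### C. Contributions

Under the assumptions of Section II, we prove the following.

- **A limit for all mechanisms.** For every system matrix, we bound the receiver operating characteristic (ROC) of every ensemble-private release. The energy needed falls below $1/\epsilon$ by at most a factor of order $L$.
- **A mechanism that gains this factor.** It has $\delta=0$ and works for all polynomially bounded matrices and states with $n\le m^\nu$, $\nu<1$. It needs no assumption on rank or leverage.
- **The exact constant.** The two bounds agree when $n=m^{o(1)}$ or $\epsilon=m^{-1/2-o(1)}$. Statistics built from a pure tone are optimal at $\epsilon=m^{-1+o(1)}$. At $\epsilon=m^{-1/2-o(1)}$, statistics built from a chirp do better by the factor $4/\pi$.

Section II states the problem. Section III presents the mechanism, Section IV gives the performance bounds, and Section V concludes. The main proofs are in the appendices.

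**Notation:** Vectors and matrices are bold, and $\mathbf h_i^T$ is row $i$ of $\mathbf H$. The $\mathcal N(0,V)$ density is $\varphi_V$, with $\varphi=\varphi_1$, and $Z,Z'$ are independent standard normal variables. A complex variable is written $w=u+\mathrm iv$. Constants $C$ may depend on parameters that stay fixed as $m\to\infty$, but not on the matrix or state.

## II. Preliminaries, Threat Model and Problem Statement

### A. Measurement Model and Attack

After whitening, the linear model of [1] is
$$\mathbf z=\mathbf H\mathbf x_o+\mathbf a+\boldsymbol\eta,\qquad \mathbf H\in\mathbb R^{m\times n},\quad \boldsymbol\eta\sim\mathcal N(\mathbf 0,\mathbf I).$$
Under $\mathcal H_0$, $\mathbf a=\mathbf 0$. Under $\mathcal H_1$, the $a_i$ are independent of the noise and i.i.d., with a symmetric law $\pi_a$ on $[-\bar a,\bar a]$. The attack energy is $\mathcal E=\mathbb E\|\mathbf a\|^2$. We write $P_{fa}$ and $P_d$ for the probabilities of an alarm under $\mathcal H_0$ and $\mathcal H_1$.

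### B. Threat Model

The data owner holds $(\mathbf H,\mathbf z)$ and publishes a randomized function of it, with values in a Polish space. The analyst tries to learn the row or the bad datum of one meter. The analyst may know the rest of the configuration, but not the realized noise. Because the owner does not choose the attack, privacy must hold for every $\mathbf a\in\mathbb R^m$.

### C. Problem Statement

We let $m\to\infty$ and assume throughout that
$$\epsilon\sqrt m\to0,\qquad \epsilon m\to\infty,\qquad \frac{\log(1/\epsilon)}{\log m}\to\kappa\in[\tfrac12,1].\tag{1}$$
With $L=\log(1/(\epsilon\sqrt m))$, we seek the best ROC against attacks that satisfy
$$\bar a^2L\to0,\qquad \epsilon L\mathcal E\to s\in[0,\infty).\tag{2}$$
The first condition is what we mean by a *weak* attack.

**Remark 1.** Sparse attacks are included. Suppose each meter is shifted by $\pm\bar a$ with probability $k/m$. For $s>0$, weakness is then equivalent to $\epsilon k\to\infty$. If instead $\epsilon k\to0$, group privacy rules out detection at any amplitude.

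## III. Ensemble-Private Bad Data Detection

### A. Preliminaries

**Definition 1 (Ensemble DP).** Two configurations $(\mathbf H,\mathbf x_o,\mathbf a)$ and $(\mathbf H',\mathbf x_o,\mathbf a')$ are neighbors if they differ only in one pair $(\mathbf h_i,a_i)$. A mechanism $\tilde q$ is $(\epsilon,\delta)$-ensemble private if, for all neighbors and all events $\mathcal S$,
$$\Pr(\tilde q(\mathbf H,\mathbf z)\in\mathcal S)\le e^\epsilon\Pr(\tilde q(\mathbf H',\mathbf z')\in\mathcal S)+\delta,\tag{3}$$
where the probabilities include the measurement noise.

**Remark 2.** In [1], a neighbor changes one row and keeps $\mathbf a$ fixed. Definition 1 implies that requirement. The converse nearly holds when the requirement is imposed at all $(\mathbf x_o,\mathbf a)$.

If $\mathbf h_i'\ne\mathbf h_i$, choose $\mathbf y$ with $(\mathbf h_i'-\mathbf h_i)^T\mathbf y=a_i'-a_i$. The pair $(\mathbf x_o+\mathbf y,\mathbf a-\mathbf H\mathbf y)$ gives mean $\mathbf H\mathbf x_o+\mathbf a$ under $\mathbf H$ and mean $\mathbf H'\mathbf x_o+\mathbf a'$ under $\mathbf H'$, so (3) follows. If $\mathbf h_i'=\mathbf h_i$, passing through another row gives (3) with $(2\epsilon,(1+e^\epsilon)\delta)$.

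For a given mechanism, this doubling is needed only on a Lebesgue-null set of matrices. By Lusin's theorem, the output laws at almost every $\mathbf H$ are weak limits of those at matrices differing from $\mathbf H$ in row $i$, and (3) is preserved under weak limits.

### B. Probes and an Extremal Problem

Suppose first that the state is known to be zero, and consider the statistic $\sum_if(z_i)$. We call $f$ a *probe* and $g=f*\varphi$ its *response*. Conventional DP pays for the range of $f$, whereas ensemble DP pays, to first order, for the range of $g$. A weak attack moves the mean of the statistic by about $g''(0)\mathcal E/2$.

For example, $f(z)=e^{\omega^2/2}\cos\omega z$ has response $\cos\omega t$. Raising $\omega$ increases the signal without changing the range of the response.

Two effects limit the size of $f$. The sampling fluctuation must stay below the added noise, which requires $\|f\|_{L^2(\varphi)}\lesssim e^L$. The second-order privacy loss must stay below $\epsilon$, which suggests $\|f\|_\infty\lesssim\epsilon^{-1/2}$. Both restrict the growth of $g$ in the complex plane.

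**Definition 2.** For $\ell,\ell'\ge0$, let $\mathcal F(\ell,\ell')$ be the set of entire functions $g$ with $g(\mathbb R)\subset[-1,1]$ and
$$\log|g(u+\mathrm iv)|\le v^2/2+\min\{\ell+u^2/2,\ \ell'\}.$$
Let $\Omega(\ell,\ell')=\sup\{|g'(0)|:g\in\mathcal F(\ell,\ell')\}$.

**Theorem 1 (Extremal constant).** *There is a continuous nondecreasing function $c$ on $(0,\infty]$ such that $\Omega(\ell,\ell')^2/\ell\to c(\rho)$ whenever $\ell\to\infty$ and $\ell'/\ell\to\rho$. Moreover,*
$$c(\rho)=2\rho\quad\text{for }\rho\le1,\qquad c(\infty)=8/\pi .$$

The proof is in Appendix A. Appendix B converts near-extremal functions into the following probes.

**Lemma 1 (Probe).** *Fix $r>0$ and $\tau\in(0,1/4)$. Put*
$$B=e^{(r+\tau)L},\qquad A=\min\{B,e^{(1-\tau/4)L}\},\qquad d(t)=\min\{Lt^2,1\}.$$
*There is $c_\tau>0$ such that, for all large $L$, some smooth real function $f$ and its response $g$ satisfy the following on $\mathbb R$:*

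*(a) $g$ is even, $g(0)=1$, and $-1\le g(t)\le1-c_\tau d(t)$;*

*(b) $-g''(0)\ge(1-3\tau)c(r)L$, $\ |g''(t)|\le CL$, and $|g''(t)-g''(0)|\le CL\sqrt{d(t)}$;*

*(c) $|f|,|f'|\le B$, and $\mathbb Ef(t+Z)^2\le A^2+B^2d(t)$.*

### C. The Free-Energy Mechanism

An unknown state creates a difficulty. A fitted state depends on $\eta_i$, and can cancel the noise that is supposed to protect meter $i$. We avoid this by integrating over the state.

Assume $1\le n\le m^{\nu+o(1)}$ with $\nu\in[0,1)$, and fix a public radius $1\le R\le m^{O(1)}$. Define
$$\rho_\nu=\frac{\min\{\kappa-\nu/2,\ 1-\nu\}}{2\kappa-1},$$
with $\rho_\nu=\infty$ when $\kappa=1/2$. Take the probe of Lemma 1 with $r+\tau<\rho_\nu$. Then $nB^2/m$ and $\epsilon^2nB^4$ decay polynomially in $m$. With $N=n\log m$, the choice $\beta=1/(B^2\log m)$ therefore gives
$$\beta B^2\to0,\qquad \epsilon B^2\to0,\qquad \frac N{\beta m}\to0,\qquad \frac{\epsilon^2B^2N}\beta\to0.\tag{4}$$
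Any other $\beta>0$ that satisfies (4) may also be used.

Let $\Pi$ be the probability law on $\mathbb R^n$ with density proportional to $e^{-\|\mathbf x\|/(mR)}$. Let $\xi$ be independent noise with the smoothed Laplace density $\lambda(y)\propto e^{-\sqrt{y^2+\tau^2}}$. The mechanism releases
$$\tilde q=\xi-\frac{(1-\tau)\epsilon}2F(\mathbf H,\mathbf z),\qquad F(\mathbf H,\mathbf z)=\frac1\beta\log\int e^{\beta\sum_if(z_i-\mathbf h_i^T\mathbf x)}\,\Pi(d\mathbf x).\tag{5}$$

**Theorem 2 (Privacy).** *Under (1) and (4), for all large $m$, mechanism (5) is $(\epsilon,0)$-ensemble private over all matrices, states and attacks. In addition, moving the state within the ball of radius $R$ changes the output density by a factor of at most $e^{o(\epsilon)}$.*

The proof is in Appendix C.

## IV. Performance Metrics and Results

Let $\Lambda$ be the standard Laplace distribution function. Thresholding a Laplace variable to detect a shift $\theta$ gives the ROC
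$$\mathcal R_\theta(\alpha)=\Lambda(\Lambda^{-1}(\alpha)+\theta),\qquad 0<\alpha<1 .$$

### A. Performance of Existing Approaches

Part (a) below is the standard coupling bound [8].

**Proposition 1.** *(a) If a mechanism is conventionally $(\epsilon,\delta)$-DP with respect to changing one reading, then $P_d-P_{fa}\le(e^\epsilon-1+\delta)\mathcal E/4$.*

*(b) If $m>n$ and an $(\epsilon,\delta)$-ensemble private mechanism uses $\mathbf z$ only through the WSSR, then $P_d\le e^\epsilon P_{fa}+\delta$.*

*Proof.* (a) Since $\mathbb Ea_i=0$ and $\|\varphi''\|_1<1$, Taylor's formula bounds the total variation distance between $a_i+\eta_i$ and $\eta_i$ by $\mathbb Ea_i^2/4$. The two hypotheses can thus be coupled to differ in at most $\mathcal E/4$ readings on average. Each changed reading moves the alarm probability by at most $e^\epsilon-1+\delta$.

(b) The law of the WSSR depends on $\mathbf a$ only through $\|\mathbf P\mathbf a\|$, where $\mathbf P\ne\mathbf 0$ is the residual projector. An attack on one meter with $P_{ii}>0$ produces any value of this norm, and it is a neighbor of $\mathbf a=\mathbf 0$. ∎

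When $\delta=o(\epsilon)$, both classes are therefore asymptotically powerless against the attacks in (2). The chi-square mechanism of [1] uses only the WSSR.

### B. A Limit for Every Mechanism

**Theorem 3 (Converse).** *Assume (1), (2) and $\delta=o(\epsilon)$. Take any sequence of matrices and states, of any dimension $n$, and any $(\epsilon,\delta)$-ensemble private mechanisms. If tests based on their outputs have $\limsup P_{fa}\le\alpha\in(0,1)$, then*
$$\limsup P_d\le\mathcal R_{c(\rho_0)s/4}(\alpha),\qquad \rho_0=\frac\kappa{2\kappa-1}.$$
*The mechanisms and tests may be tailored to the matrix, the state and the attack law.*

The proof is in Appendix D. It extracts a probe from an arbitrary test and shows that versions of both size limits in Section III-B are unavoidable.

### C. Performance of the Free-Energy Mechanism

**Theorem 4 (Achievability).** *Assume (1), (2), $n\le m^{\nu+o(1)}$ with $\nu<1$, and $R\le m^{O(1)}$. Fix $\alpha\in(0,1)$ and $\gamma>0$. For suitable $r$ and $\tau$, comparing (5) with a threshold gives*
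$$P_{fa}\to\alpha,\qquad \liminf P_d\ge\mathcal R_{c(\rho_\nu)s/4}(\alpha)-\gamma,$$
*uniformly over all matrices and states with $\max_i\|\mathbf h_i\|\le R$ and $\|\mathbf x_o\|\le R$.*

*The threshold may depend on $\mathbf H$, but not on $\mathbf x_o$. If $\nu=0$ and $\kappa>1/2$, a suitable $\beta$ makes it independent of $\mathbf H$ at no loss. In all cases, a centered $(\epsilon,0)$-ensemble private version of (5) has a threshold independent of $\mathbf H$ and attains half the shift.*

The proof is in Appendix E. Since $c(\rho_\nu)>0$, the detectable energy is of order $1/(\epsilon L)$ for every $\nu<1$. The constants in Theorems 3 and 4 agree when $\nu=0$ or $\kappa=1/2$. In those cases the optimal limiting ROC is $\mathcal R_\theta$, with $\theta$ given in Table I.

**Table I.** Optimal shift under (1) and (2), for polynomially bounded matrices and states.

| Budget | Number of states | Optimal $\theta$ |
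|---|---|---|
| $\epsilon=m^{-1/2-o(1)}$ | $n\le m^\nu$, $\nu<1$ | $2s/\pi$ |
| $\epsilon=m^{-\kappa+o(1)}$, $\frac12<\kappa<1$ | $n=m^{o(1)}$ | $c\big(\frac\kappa{2\kappa-1}\big)s/4$ |
| $\epsilon=m^{-1+o(1)}$ | $n=m^{o(1)}$ | $s/2$ |

**Remark 3 (Lines metered at both ends).** Local redundancy removes the restrictions on $n$ and $R$. Suppose the meters form $m/2$ public pairs with opposite rows, as for flows measured at both ends of lossless lines. The pair sums, divided by $\sqrt2$, follow our model with a zero matrix and energy $\mathcal E/2$. Applied to these sums, $F$ is a sum of $m/2$ probe values. It attains half the shift allowed by Theorem 3, even when $n$ is proportional to $m$. Privacy holds for every $\mathbf H$, because each meter affects only one sum.

## V. Conclusion

For weak i.i.d. attacks and budgets between $1/m$ and $1/\sqrt m$, counting Gaussian measurement noise toward privacy is worth at most a factor of order $\log(1/(\epsilon\sqrt m))$ in detectable energy. The free-energy mechanism attains this factor under the conditions of Theorem 4, with the best constant in the cases of Table I.

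The constant remains open when both $\nu>0$ and $\kappa>1/2$, and so does the order for general matrices with $n$ proportional to $m$. Our results are asymptotic, and we give no efficient algorithm for the integral in (5). The privacy guarantee relies on the Gaussian noise model. The converse relies on privacy being required at every attack vector.

## Appendix A: Extremal Constant Proof

The function $\Omega$ is nondecreasing in both arguments, and it is finite by Cauchy's estimate. Taking the odd part of $g$ preserves both $g'(0)$ and membership in $\mathcal F(\ell,\ell')$.

Bernstein's inequality [18] states that an entire function $G$ with $|G(w)|\le e^{|v|}$ has $|G'(0)|\le1$. Combined with Montel's theorem, it gives the following implication as $\omega\to\infty$:
$$|g(w/\omega)|\le e^{|v|+o(1)}\ \text{locally uniformly}\quad\Longrightarrow\quad|g'(0)|\le(1+o(1))\omega.\tag{6}$$

**Step 1: $\rho\le1$.** Let $\omega=\sqrt{2\ell}$. Then $\sin\omega w\in\mathcal F(\ell,\ell)$, because $\omega|v|\le\ell+v^2/2$. Conversely, for $g\in\mathcal F(\ell,\ell)$, the three-lines theorem gives $|g(w)|\le e^{\omega|v|}$ on $|v|\le\omega$. By (6), $\Omega(\ell,\ell)^2\sim2\ell$. For $\rho\le1$ we have $\mathcal F(\ell,\rho\ell)=\mathcal F(\rho\ell,\rho\ell)$, so $c(\rho)=2\rho$.

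**Step 2: the upper bound $8/\pi$.** Let $g\in\mathcal F(\ell,\infty)$ and $\omega^2=8\ell/\pi$. On the closure of
$$\mathcal D=\{v>0,\ v^2-u^2<\omega^2/2\},$$
the real part of $\omega^2+w^2$ is positive. Using the principal root, define
$$S(w)=\int_0^w\sqrt{\omega^2+\zeta^2}\,d\zeta .$$

On the hyperbola bounding $\mathcal D$ we have $\omega^2+w^2=-\bar w^2$. Hence $S'=\mathrm i\bar w$ there, and $d(\operatorname{Im}S)=d(|w|^2/2)$ along the curve. At the vertex $w=\mathrm i\omega/\sqrt2$,
$$\operatorname{Im}S=\int_0^{\omega/\sqrt2}\sqrt{\omega^2-v^2}\,dv=\frac{\pi\omega^2}8+\frac{\omega^2}4=\ell+\frac{|w|^2}2 .$$
Thus $\operatorname{Im}S=\ell+|w|^2/2$ on the whole hyperbola, while $\operatorname{Im}S=0$ on $\mathbb R$.

The subharmonic function $\log|g|-\operatorname{Im}S$ is therefore nonpositive on $\partial\mathcal D$, and it is at most $O(1+|w|^2)$ inside. The harmonic function $-\operatorname{Re}\big((-\mathrm iw)^{5/2}\big)$ exceeds a positive multiple of $|w|^{5/2}$ at infinity in $\mathcal D$. Using it as a Phragmén–Lindelöf barrier gives $|g|\le e^{\operatorname{Im}S}$ on $\mathcal D$. The reflected bound holds below the real axis.

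Since $S(w/\omega)\to w$ locally uniformly, (6) yields
$$\Omega(\ell,\infty)^2\le(8/\pi+o(1))\ell.\tag{7}$$

**Step 3: existence and continuity.** The Chebyshev polynomial $T_k$ maps $[-1,1]$ to itself and satisfies $|T_k(\zeta)|\le e^k\max\{1,|\zeta|\}^k$. Let $k$ be odd and let $g\in\mathcal F(\ell,\ell')$ be an odd function. Then $T_k(g(w/\sqrt k))$ lies in $\mathcal F(k(\ell+1),k(\ell'+1))$, and its derivative at zero has modulus $\sqrt k\,|g'(0)|$. For $1\le\rho<\infty$, monotonicity of $\Omega$ now gives
$$\liminf_{t\to\infty}\frac{\Omega(t,\rho t)^2}t\ge\frac{\Omega(\ell,\rho\ell)^2}{\ell+1}\quad\text{for every }\ell.\tag{8}$$
So the limit $c(\rho)$ exists.

For $\rho\le\rho'$, monotonicity also gives $c(\rho)\le c(\rho')\le(\rho'/\rho)c(\rho)$. This proves continuity at finite $\rho$, and convergence whenever $\ell'/\ell\to\rho<\infty$. By (7), it remains only to show that $\sup_{\rho<\infty}c(\rho)\ge8/\pi$.

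**Step 4: a chirp.** Let
$$K(\zeta,w)=w(\cosh\zeta)^{-3/2}e^{\mathrm iw^2\tanh(\zeta)/2},\qquad W(w)=\frac\omega J\int_{\mathbb R}e^{\mathrm i\omega^2\zeta/2}K(\zeta,w)\,d\zeta .$$
Here, by the beta integral and Stirling's formula [19], for large $\omega$,
$$J=\int_{\mathbb R}\frac{e^{\mathrm i\omega^2\zeta/2}}{(\cosh\zeta)^{3/2}}\,d\zeta=\frac{\sqrt2\,|\Gamma(\frac34+\frac{\mathrm i\omega^2}4)|^2}{\Gamma(3/2)}\asymp\omega e^{-\pi\omega^2/4}.$$

Direct differentiation gives $K_{ww}+w^2K=-2\mathrm iK_\zeta$. Integration by parts then shows that $W$ is the parabolic cylinder function with
$$W''+(\omega^2+w^2)W=0,\qquad W(0)=0,\quad W'(0)=\omega .$$
On the real line, $W(t)^2+W'(t)^2/(\omega^2+t^2)$ is nonincreasing in $|t|$, so $|W(t)|\le1$.

Now move the contour to $\operatorname{Im}\zeta=\pi/4$. There $|\tanh\zeta|=1$ and $|e^{\mathrm i\omega^2\zeta/2}|=e^{-\pi\omega^2/8}$, so
$$|W(w)|\le C|w|\,e^{\pi\omega^2/8+|w|^2/2}.$$
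Fix $\tau\in(0,1/4)$ and put $\mu=\sqrt{1-2\tau}$. The function $g_1(w)=e^{-\tau w^2/2}W(\mu w)$ lies in $\mathcal F(\pi\omega^2/8+C,\infty)$, where $C$ depends only on $\tau$. It has $g_1'(0)=\mu\omega$.

**Step 5: making $\ell'$ finite.** Let $X$ be the Banach space of entire functions with finite norm
$$\|g\|_X=\sup_{\mathbb R}|g|+\sup_{\mathbb C}|g(w)|e^{-|w|^2/2}.$$
The map $p\mapsto k_p(w)=we^{-pw^2/2}$ is holomorphic from the half-disc $\{\operatorname{Re}p>0,\ |p|<1\}$ into $X$.

By Step 4, $g_1$ is an absolutely convergent integral of the functions $k_p$, with $p=\tau-\mathrm i\mu^2\tanh\zeta$. These values lie in a compact subset of the half-disc. A bounded functional that annihilates $k_p$ for all real $p\in(0,1)$ annihilates every $k_p$, by the identity theorem, and hence annihilates $g_1$.

By the Hahn–Banach theorem, some finite combination $g_2$ of the $k_p$ with $p\in(0,1)$ has $\|g_2-g_1\|_X\le\tau$. Its coefficients can be taken real, since $g_1$ is real on $\mathbb R$. Each of these $k_p$ is bounded by a constant times $e^{v^2/2}$.

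Consequently $g_2/(1+\tau)\in\mathcal F(\ell,\ell')$ for $\ell=\pi\omega^2/8+C$ and some finite $\ell'\ge\ell$. Cauchy's estimate gives $g_2'(0)\ge\mu\omega-1$. By (8),
$$c(\ell'/\ell)\ge\frac{(\mu\omega-1)^2}{(1+\tau)^2(\pi\omega^2/8+C+1)} .$$
Let $\omega\to\infty$ and then $\tau\to0$. ∎

## Appendix B: Construction of the Probe

Let $\ell=(1-\tau)L/2$ and $\mu=\sqrt{1-2\tau}$. Choose an odd $g_0\in\mathcal F(\ell,r\ell)$ with $g_0'(0)^2=(c(r)+o(1))\ell$. Set
$$g(w)=\frac{\sin(\tau\sqrt L\,w)}{\tau\sqrt L\,w}\Big(1-2g_0\big(\mu w/\sqrt2\big)^2\Big).$$
On $\mathbb R$ the second factor lies in $[-1,1]$, so the first factor gives (a). Also, for large $L$,
$$-g''(0)\ge2\mu^2g_0'(0)^2\ge(1-3\tau)c(r)L.$$

The first factor has modulus at most $e^{\tau\sqrt L|v|}\le e^{\tau L/2+\tau v^2/2}$. Hence
$$|g(w)|\le3\exp\Big(\tfrac{1-\tau}2v^2+\min\big\{(1-\tfrac\tau2)L+\tfrac{1-\tau}2u^2,\ (r+\tfrac\tau2)L\big\}\Big).\tag{9}$$
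The three-lines theorem gives $|g(w)|\le e^{C\sqrt L|v|}$ for $|v|\le\sqrt L$. Cauchy's estimate on discs of radius $L^{-1/2}$ then gives $|g''|\le CL$ and $|g'''|\le CL^{3/2}$ on $\mathbb R$. This proves (b).

Define $f(z)=\mathbb Eg(z+\mathrm iZ)$, which is real by symmetry. By (9) and Cauchy's estimate on unit discs,
$$|f|,|f'|\le Ce^{(r+\tau/2)L}\le B.$$
The mean value property gives $(f*\varphi)(t)=\mathbb Eg(t+Z'+\mathrm iZ)=g(t)$.

Finally, expanding $f(t+\cdot)$ in Hermite polynomials gives
$$\mathbb Ef(t+Z)^2=\sum_{j\ge0}\frac{g^{(j)}(t)^2}{j!}=\frac1\pi\int_{\mathbb C}|g(t+w)|^2e^{-|w|^2}\,du\,dv .$$
For $|t|\le1$, (9) bounds this by $Ce^{(2-\tau)L}$. For every $t$ it is at most $B^2$, and $d(t)=1$ when $|t|>1$. This proves (c). ∎

## Appendix C: Free-Energy Mechanism DP Proof

Let $\langle\cdot\rangle$ denote the average over $\mathbf x$ under the normalized integrand of (5). Let $F_i$ and $\langle\cdot\rangle_i$ be the free energy and the average with meter $i$ omitted. Neither depends on $(\mathbf h_i,a_i,\eta_i)$. Put
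$$\Delta_i=F-F_i=\frac1\beta\log\big\langle e^{\beta f(z_i-\mathbf h_i^T\mathbf x)}\big\rangle_i .$$
Then $|\Delta_i|\le B$. Jensen's inequality and Hoeffding's lemma [20] give
$$0\le\Delta_i-\big\langle f(z_i-\mathbf h_i^T\mathbf x)\big\rangle_i\le\beta B^2/2.\tag{10}$$
Averaging over $\eta_i$ replaces $f$ by $g$ inside $\langle\cdot\rangle_i$. Therefore
$$|\mathbb E_{\eta_i}\Delta_i|\le1+\beta B^2/2$$
for every configuration and all values of the other readings.

Put $\epsilon'=(1-\tau)\epsilon$ and $y_0=y+\epsilon'F_i/2$. The noise density satisfies $|\lambda'|\le\lambda$ and $|\lambda''|\le(1+1/\tau)\lambda$. Given the other readings, the output density at $y$ is thus
$$\mathbb E_{\eta_i}\lambda\Big(y_0+\frac{\epsilon'\Delta_i}2\Big)=\lambda(y_0)+\frac{\epsilon'}2\lambda'(y_0)\,\mathbb E_{\eta_i}\Delta_i+O(\epsilon^2B^2)\lambda(y_0).$$
By (4), this is within a factor $e^{\epsilon'/2+o(\epsilon)}$ of $\lambda(y_0)$, uniformly. Both $\lambda(y_0)$ and the law of the other readings are the same for neighbors that differ at meter $i$. Their output densities therefore have ratio at most $e^{\epsilon'+o(\epsilon)}\le e^\epsilon$.

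For the second claim, translate the integration variable. If $\|\mathbf x_o\|\le R$, the density of $\Pi$ changes by a factor of at most $e^{1/m}$. So for every $\mathbf e$,
$$|F(\mathbf H,\mathbf H\mathbf x_o+\mathbf e)-F(\mathbf H,\mathbf e)|\le\frac1{\beta m}\to0.\tag{11}$$
The claim follows because $\log\lambda$ is 1-Lipschitz. ∎

## Appendix D: Converse Proof

We first pass from first derivatives to second derivatives.

**Lemma 2.** *Fix $\tau\in(0,1/4)$, and let $\ell\to\infty$ with $\ell'/\ell\to\rho\in(0,\infty]$. Uniformly over entire functions $G$ with $G(\mathbb R)\subset[-1,1]$ and*
$$\log|G(w)|\le v^2/2+\min\{\ell+u^2/2,\ \ell'+\tau u^2/4\},\tag{12}$$
*we have $\sup_{|t|\le1}|G''(t)|\le(c(\rho)+o(1))\ell/(1-2\tau)$.*

*Proof.* Let $\mu=\sqrt{1-2\tau}$, and for real $t$ define $(U_tG)(w)=e^{-\tau w^2/2}G(t+\mu w)$. By Cauchy's estimate, $G'$ satisfies (12) with $|u|+1$ and $|v|+1$ in place of $u$ and $v$. Substitution shows that both $\log|U_tG|$ and $\log|U_tG'|$ are at most
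$$v^2/2+\min\{\ell+u^2/2,\ \ell'\}+C(1+t^2).$$

Since $|U_tG|\le1$ on $\mathbb R$, it follows that
$$\mu|G'(t)|\le\Omega\big(\ell+C(1+t^2),\ \ell'+C(1+t^2)\big).$$
For $|t|\le\ell^{1/4}$, the right side is $\sqrt{(c(\rho)+o(1))\ell}$ by Theorem 1. For all $t$, it is $O(\sqrt\ell+|t|)$ by (7).

Now let $|t|\le1$. The Gaussian factor in $U_t$ suppresses the arguments beyond $\ell^{1/4}$, so
$$\sup_{\mathbb R}|U_tG'|\le M:=\mu^{-1}\sqrt{(c(\rho)+o(1))\ell}.$$
Hence $U_tG'/M\in\mathcal F(\ell+2C,\ell'+2C)$. Its derivative at zero is $\mu G''(t)/M$, and a second application of Theorem 1 proves the lemma. ∎

*Proof of Theorem 3.* Fix the matrix and state. Let $\psi(\mathbf e)\in[0,1]$ be the alarm probability given $\mathbf e=\mathbf a+\boldsymbol\eta$. Fix $\tau\in(0,1/4)$ and take $m$ large.

**Step 1: plant outliers under both hypotheses.** Let $p=\tau/(\epsilon m)\to0$, and define $V$ by $2V-1=2/\tau$. Write $\pi_0$ for the point mass at zero. For $\vartheta\in[0,1]$, draw the $a_i$ independently from
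$$\pi^{(\vartheta)}=(1-p)\big[(1-\vartheta)\pi_0+\vartheta\pi_a\big]+p\,\mathcal N(0,V-1),$$
and let $Q(\vartheta)=\mathbb E\psi$. There are $\tau/\epsilon$ outliers on average. By (3), each changes the alarm probability by at most $e^\epsilon-1+\delta\le2\epsilon$. Thus
$$|Q(0)-P_{fa}|\le2\tau,\qquad|Q(1)-P_d|\le2\tau.\tag{13}$$

**Step 2: extract a probe.** Fix $\vartheta$ and define
$$f_i(z)=\mathbb E[\psi\mid e_i=z]-Q,\qquad f=\frac1m\sum_if_i,\qquad g=f*\varphi .$$
The variables $f_i(e_i)$ are projections of $\psi-Q$ onto mutually orthogonal subspaces. Bessel's and Jensen's inequalities give
$$\int f^2\,(\pi^{(\vartheta)}*\varphi)\le\frac{\operatorname{Var}\psi}m\le\frac1{4m}.$$

By symmetry, $\pi_a*\varphi\ge e^{-\bar a^2/2}\varphi$. The density $\pi^{(\vartheta)}*\varphi$ therefore dominates both $\varphi/2$ and $p\varphi_V$, so
$$\int f^2\varphi\le\frac1m,\qquad\int f^2\varphi_V\le\frac\epsilon\tau .$$
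For any $V'\ge1$, the Cauchy–Schwarz inequality and a Gaussian integral give
$$|g(w)|^2\le\frac{V'}{\sqrt{2V'-1}}\,e^{v^2+u^2/(2V'-1)}\int f^2\varphi_{V'}.$$
Taking $V'=1$ and $V'=V$, we obtain
$$|g(w)|\le Ce^{v^2/2}\min\big\{m^{-1/2}e^{u^2/2},\ \epsilon^{1/2}e^{\tau u^2/4}\big\}.\tag{14}$$

**Step 3: use privacy on the real line.** The function $P_i(t)=Q+(f_i*\varphi)(t)$ is the alarm probability when $a_i=t$. By (3), $\sup P_i\le e^\epsilon\inf P_i+\delta$, and the same holds for $1-P_i$. Also $\inf P_i\le Q\le\sup P_i$.

Since $\delta\le\tau\epsilon$, the values of $g$ on $\mathbb R$ lie in an interval that contains zero and has length
$$I=(e^\epsilon-1)\big(\min\{Q,1-Q\}+\tau\big)\ge\tau\epsilon .$$
Subtract the midpoint of this interval from $g$ and divide by $I/2$. By (14), the resulting function $G$ satisfies the hypotheses of Lemma 2 with
$$\ell=L+C,\qquad\ell'=\tfrac12\log(1/\epsilon)+C,\qquad\ell'/\ell\to\rho_0 .$$

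**Step 4: integrate.** Differentiate the product measure in $\vartheta$. Since $\pi_a$ has mean zero and $\bar a\le1$,
$$Q'(\vartheta)=(1-p)\,m\int\big(g(t)-g(0)\big)\,\pi_a(dt)\le\frac{\mathcal E}2\cdot\frac I2\sup_{|t|\le1}|G''(t)| .$$
Lemma 2 and (2) then give, uniformly in $\vartheta$,
$$\frac{Q'}{\min\{Q,1-Q\}+\tau}\le\frac{c(\rho_0)s/4+o(1)}{1-2\tau}.$$
Integrate over $[0,1]$ and apply (13). Let $m\to\infty$ and then $\tau\to0$. The derivative of $\Lambda^{-1}$ at $Q$ is $1/\min\{Q,1-Q\}$, so
$$\Lambda^{-1}(\limsup P_d)-\Lambda^{-1}(\alpha)\le c(\rho_0)s/4 .\qquad∎$$

## Appendix E: Achievability Proof

By (11), we may take $\mathbf x_o=\mathbf 0$. Draw the $a_i$ independently from $(1-\vartheta)\pi_0+\vartheta\pi_a$, where $\pi_0$ is the point mass at zero. All estimates below are uniform in $\vartheta\in[0,1]$ and in $\mathbf H$. We use the notation of Appendix C and put
$$t_i=a_i-\mathbf h_i^T\mathbf x,\qquad D(\mathbf x)=\sum_id(t_i).$$

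**Step 1: most meters are fitted accurately.** For large $m$, we have $\beta B\le1$ and $\beta B^2\le c_\tau/2$. Lemma 1 and the inequality $e^y\le1+y+y^2$ for $|y|\le1$ give
$$\mathbb Ee^{\beta f(t+Z)}\le\exp\big(\beta[1+\beta A^2-c_\tau d(t)/2]\big).$$
By independence,
$$\mathbb E\int e^{\beta\sum_if(t_i+\eta_i)+\beta c_\tau D/2}\,d\Pi\le e^{\beta m(1+\beta A^2)}.$$
The integral equals $e^{\beta F}\langle e^{\beta c_\tau D/2}\rangle$. Two applications of Jensen's inequality yield
$$\mathbb EF+\frac{c_\tau}2\,\mathbb E\langle D\rangle\le m+m\beta A^2.\tag{15}$$

For a lower bound, restrict the integral in (5) to $\|\mathbf x\|\le1/(mRB)$. On this ball, the sum of probe values is within $1$ of its value at zero. The ball has $\Pi$-mass at least
$$\frac{(m^2R^2B)^{-n}}{e\,n!}\ge e^{-CN}.$$
Moreover, $\sum_i\mathbb Eg(a_i)\ge m-CL\mathcal E$, and $L\mathcal E=O(1/\epsilon)$. Hence
$$\mathbb EF\ge m-CL\vartheta\mathcal E-1-CN/\beta,\tag{16}$$
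where the factor $\vartheta$ appears because the interpolated attack has energy $\vartheta\mathcal E$.

The density of $\langle\cdot\rangle_i$ with respect to $\langle\cdot\rangle$ is at most $e^{2\beta B}$. Combining (15) and (16), and using (1), (4) and $A\le B$, we get
$$\bar D:=\sum_i\mathbb E\langle d(t_i)\rangle_i\le C\Big(m\beta A^2+\frac N\beta+\frac1\epsilon\Big)=o(m).\tag{17}$$

**Step 2: the fluctuations are negligible.** Since $\beta B\le1$, we have $|\Delta_i|\le C\langle|f(t_i+\eta_i)|\rangle_i$. The Efron–Stein inequality [20] states that $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$. With Lemma 1(c) and (17), it gives
$$\epsilon^2\operatorname{Var}F\le C\epsilon^2(mA^2+B^2\bar D)\le C\Big(\epsilon^2mA^2+\frac{\epsilon^2B^2N}\beta+\epsilon B^2\Big)\to0.\tag{18}$$
Here we used (4) and $\epsilon^2mA^2\le e^{-\tau L/2}$.

**Step 3: the mean moves.** Given the other readings, let $\Gamma_i(t)$ be the average of $\Delta_i$ over $\eta_i$ when $z_i=t+\eta_i$. By (10), $\Gamma_i(t)$ equals $\langle g(t-\mathbf h_i^T\mathbf x)\rangle_i$ plus the convolution of $\varphi$ with a function bounded by $\beta B^2$.

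The function $\sqrt d$ is $\sqrt L$-Lipschitz, and $\|\varphi''\|_1<1$. So for $|t|\le\bar a$, Lemma 1(b) gives
$$|\Gamma_i''(t)-g''(0)|\le CL\Big(\big\langle\sqrt{d(t_i)}\big\rangle_i+2\bar a\sqrt L\Big)+\beta B^2 .$$
Take expectations and average over $i$. The right side becomes $o(L)$, by (2), (17) and the Cauchy–Schwarz inequality. Since $\pi_a$ has mean zero, Taylor's formula gives
$$\frac d{d\vartheta}\mathbb EF=\sum_i\mathbb E\int\big(\Gamma_i(t)-\Gamma_i(0)\big)\,\pi_a(dt)=\frac{\mathcal E}2\big(g''(0)+o(L)\big).\tag{19}$$

**Step 4: the ROC.** Let $\bar F(\mathbf H)=\mathbb EF(\mathbf H,\boldsymbol\eta)$. By (18) and (19),
$$\tilde q+\frac{(1-\tau)\epsilon}2\bar F(\mathbf H)=\begin{cases}\xi+o_P(1)&\text{under }\mathcal H_0,\\ \xi+\theta_m+o_P(1)&\text{under }\mathcal H_1,\end{cases}$$
where $\liminf\theta_m\ge(1-\tau)(1-3\tau)c(r)s/4$. Raise an alarm when the left side exceeds the $(1-\alpha)$-quantile of $\xi$.

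As $\tau\to0$, the law of $\xi$ tends to the Laplace law. As $r\uparrow\rho_\nu$, $c(r)\to c(\rho_\nu)$. This proves the stated ROC.

**Step 5: thresholds independent of $\mathbf H$.** Suppose $\nu=0$ and $\kappa>1/2$. Then $N=m^{o(1)}$, and both $\epsilon B^2$ and $\epsilon^2mA^2$ decay polynomially. Take $\beta=\epsilon m^{\gamma'}$ with $\gamma'>0$ small enough. This choice satisfies (4). At $\vartheta=0$, (15) and (16) give
$$\epsilon|\bar F(\mathbf H)-m|\le\epsilon m\beta A^2+\epsilon+C\epsilon N/\beta\to0 .$$
So $m$ can replace $\bar F(\mathbf H)$ in the threshold.

In the general case, release $\xi-(1-\tau)\epsilon\,(F-\bar F)/4$ instead. Adding meter $i$ changes $F-\bar F$ by at most $2B$. The average of this change over $\eta_i$ has modulus at most $2+\beta B^2$. The argument of Appendix C therefore gives $(\epsilon,0)$-ensemble privacy. By Step 4, this release is $\xi+o_P(1)$ under $\mathcal H_0$, and its shift under $\mathcal H_1$ is $\theta_m/2$. ∎
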